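\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\sat}{\mathrm{sat}_{\mathcal R}}

\begin{document}

\title{A Short Proof of Semi-global Periodic Event-triggered Output Regulation for Strict Feedback Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Zheng, Shi and Zhang states that a periodic event-triggered (PET) output feedback controller achieves cooperative semi-global output regulation for strict feedback nonlinear agents that communicate asynchronously. It assumes a skew-symmetric leader at the root of a spanning tree, polynomial steady states, and zero dynamics with a radially unbounded Lyapunov function that decreases at a quadratic rate. We give a short proof for the same controller. As in the original proof, the gains and the observer rate are taken large, and the sampling periods and relative thresholds small. First, both observers are bounded by variation of constants in a weighted supremum norm. Second, one scalar signal per agent is shown to stay in an exponentially shrinking funnel, which gives boundedness and exponential regulation together. The same argument gives practical regulation when the actuator is also event-triggered.
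\end{abstract}

\section{Introduction}

In output regulation, a plant must track references and reject disturbances that come from an exosystem \cite{huang}. For minimum phase nonlinear plants, semi-global solutions combine an internal model with high gain feedback and a high gain observer \cite{khalil,serrani}. Sampled measurements were treated by emulation in \cite{astolfi}. In a network, followers that cannot see the leader reconstruct it with a distributed observer \cite{su,cai}.

Periodic event-triggered (PET) control \cite{heemels} saves communication by testing a transmission condition on a periodic grid. Zheng, Shi and Zhang \cite{zsz} designed a PET regulator for networks of strict feedback systems. Their main result \cite[Theorem 3]{zsz} asserts bounded signals and exponential regulation from any given compact set of initial states. We know of no other proof of it.

The aim of this paper is to simplify that proof. There are three difficulties.

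1) The agents sample asynchronously. In \cite{zsz} this is handled with a time-delay model, a Lyapunov--Krasovskii functional and perturbation bounds for matrix exponentials.

2) The unmeasured dynamics are assumed stable only when the regulation error is zero. In \cite{zsz} this leads to $n$ internal models for an agent of order $n$, and to a composite Lyapunov function with recursively chosen weights and gains.

3) The high gain observer peaks, and it amplifies the errors due to sampling, triggering and leader estimation. In \cite{zsz} a logarithmic Lyapunov function is combined with a Gronwall estimate of the whole state between samples.

None of these constructions is needed. Our contributions are the following.
\begin{itemize}
\item Both observers are analyzed with one elementary estimate, Lemma \ref{lem:w}. It is applied to each agent on its own grid, so asynchrony needs no further argument.
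\item The closed-loop analysis is reduced to one scalar inequality $|\zeta|\le Z\psi$, where $\zeta$ is a filtered error and $\psi$ is the sum of a fast exponential and a small slow one. While the inequality holds, the whole error state is $O(\psi)$. The feedback then prevents $|\zeta|$ from reaching $Z\psi$. Under Assumptions \ref{a1}--\ref{a4} and the spanning tree condition, this proves Theorems 3 and 4 of \cite{zsz}. No Lyapunov function is used other than the one in the hypotheses.
\end{itemize}

The ingredients are known. First-contact arguments come from funnel control \cite{irs}, which has sampled and event-triggered versions \cite{lanza,schaa}. Closest in method are \cite{chowdhury,dimanidis}, where a filtered error is estimated by a high gain observer and kept in a funnel. In those works the funnel is part of the control law, whereas here it appears only in the proof. Weighted supremum norms are used for delayed and sampled measurements in \cite{karafyllis,ahmedali}. Saturation against peaking is from \cite{esfandiari}, fast poles that protect the zero dynamics are from \cite{byrnes}, and the bound on an error through a chain of first order filters is from \cite{slotine}. What we add is a choice of weights under which these estimates close in one pass.

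Section II states the problem. Sections III and IV treat the distributed observer and the controller. Section V gives two examples that explain the hypotheses, and Section VI concludes. The proofs are collected in the Appendix.

\textit{Notations.} $\|\cdot\|$ is the Euclidean or induced norm, $\col$ stacks vectors, and $\mathrm{vec}$ stacks the columns of a matrix. We write $\sat(s)=\max\{-\mathcal R,\min\{s,\mathcal R\}\}$. For a positive weight $\rho$ on a given interval, $\|v\|_\rho=\operatorname{ess\,sup}_t\|v(t)\|/\rho(t)$. The letter $C$ denotes positive constants that may change from line to line. Held signals are right-continuous, and a triggering test uses the value held just before the test.

\section{Problem formulation and preliminaries}

\subsection{Problem formulation}

The leader is
\begin{equation}\label{leader}
\dot\nu=A\nu,\qquad y_0=q_0(\nu),
\end{equation}
where $\nu(t)$ stays in a known compact set $\mathbb V\subset\mathbb R^{n_\nu}$. Follower $i=1,\dots,N$ is
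\begin{equation}\label{plant}
\begin{aligned}
\dot z_i&=f_{i0}(z_i,x_{i1},\nu,w),\\
\dot x_{ij}&=f_{ij}(z_i,x_{i1},\dots,x_{ij},\nu,w)+b_{ij}(w)x_{i,j+1},\qquad j=1,\dots,n.
\end{aligned}
\end{equation}
Here $z_i$ is a vector, the $x_{ij}$ are scalars, the input is $u_i=x_{i,n+1}$ and the output is $y_i=x_{i1}$. The unknown constant $w$ lies in a known compact set $\mathbb W$, on which $b_{ij}>0$. All functions are sufficiently smooth.

Put $a_{ij}=1$ if follower $i$ receives data from agent $j\in\{0,\dots,N\}$, $j\ne i$, and $a_{ij}=0$ otherwise. Agent $0$ is the leader. Throughout, the graph has a directed spanning tree rooted at the leader. Let $\mathcal H$ be the $N\times N$ matrix with $\mathcal H_{ii}=\sum_{j=0}^Na_{ij}$ and $\mathcal H_{ij}=-a_{ij}$ for $j\ne i$. The spanning tree condition makes $-\mathcal H$ Hurwitz \cite{su}.

\begin{problem}\label{prob}
Given a compact set of initial states, find a distributed PET output feedback law such that, for all these states and all $w\in\mathbb W$,

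1) the solution exists on $[0,\infty)$ and all closed-loop signals are uniformly bounded;

2) each error $e_i=y_i-y_0$ tends to zero exponentially.
\end{problem}

\subsection{Preliminaries}

\textit{1) Leader}

\begin{asm}\label{a1}
$A$ is skew-symmetric.
\end{asm}

\textit{2) Followers}

\begin{asm}\label{a2}
There is a smooth $\mathbf z_i(\nu,w)$ with $\frac{\partial\mathbf z_i}{\partial\nu}A\nu=f_{i0}(\mathbf z_i,q_0(\nu),\nu,w)$.
\end{asm}

The remaining steady states are $\mathbf x_{i1}=q_0(\nu)$ and
\[
\mathbf x_{i,j+1}=b_{ij}^{-1}\Big(\frac{\partial\mathbf x_{ij}}{\partial\nu}A\nu-f_{ij}(\mathbf z_i,\mathbf x_{i1},\dots,\mathbf x_{ij},\nu,w)\Big),\qquad \mathbf u_i=\mathbf x_{i,n+1}.
\]

\begin{asm}\label{a3}
$\mathbf u_i$ is a polynomial in $\nu$ whose coefficients depend on $w$.
\end{asm}

The internal model is the standard one \cite{huang}. By Assumptions \ref{a1} and \ref{a3}, the signals $\mathbf u_i(\nu(t),w)$ solve a fixed linear differential equation whose characteristic roots are simple and lie on the imaginary axis. Let $\Psi_i$ be its companion matrix. Take a controllable single-input pair $(M_i,G_i)$ of the same dimension, with $M_i$ Hurwitz. Then $S_i\Psi_i-M_iS_i=G_i[1\ 0\ \cdots\ 0]$ has a nonsingular solution $S_i$. With $\Phi_i=[1\ 0\ \cdots\ 0]S_i^{-1}$ and $\theta_i(\nu,w)=S_i\col(\mathbf u_i,\dot{\mathbf u}_i,\dots)$, we have
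\begin{equation}\label{theta}
\dot\theta_i=M_i\theta_i+G_i\mathbf u_i,\qquad \mathbf u_i=\Phi_i\theta_i.
\end{equation}
The controller contains the copy
\begin{equation}\label{im}
\dot\eta_i=M_i\eta_i+G_iu_i.
\end{equation}

Let $\bar z_i=z_i-\mathbf z_i$ and
\[
\bar f_{i0}(\bar z_i,e_i,\nu,w)=f_{i0}(\bar z_i+\mathbf z_i,e_i+q_0(\nu),\nu,w)-f_{i0}(\mathbf z_i,q_0(\nu),\nu,w).
\]

\begin{asm}\label{a4}
There are $\kappa_i>0$ and a $C^2$, positive definite, radially unbounded function $V_i(\bar z_i)$ such that $\nabla V_i\cdot\bar f_{i0}(\bar z_i,0,\nu,w)\le-\kappa_i\|\bar z_i\|^2$ for all $\bar z_i$ and all $(\nu,w)\in\mathbb V\times\mathbb W$.
\end{asm}

\begin{rem}
These are the assumptions of \cite{zsz}, except that \cite{zsz} also requires every $\mathbf x_{ij}$ to be polynomial. Radial unboundedness is not written out there, but it is used when the nonlinearities are bounded on a sublevel set. Section V shows that the theorem is false without it.
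\end{rem}

\textit{3) Useful results}

\begin{lem}\label{lem:w}
On $[t_0,t_1]$, let $v$ be absolutely continuous and let $\rho>0$ satisfy $\dot\rho\ge-\alpha\rho$, where $\alpha>0$.

1) If $\|\ee^{Ft}\|\le c\,\ee^{-2\alpha t}$ for $t\ge0$, then
\[
\|v\|_\rho\le c\,\frac{\|v(t_0)\|}{\rho(t_0)}+\frac c\alpha\,\|\dot v-Fv\|_\rho.
\]

2) If $0\le t-s\le T\le1/\alpha$, then $\rho(s)\le3\rho(t)$ and $\|v(t)-v(s)\|\le3T\|\dot v\|_\rho\,\rho(t)$.
\end{lem}
\begin{IEEEproof}
For $s\le t$ we have $\rho(s)\le\ee^{\alpha(t-s)}\rho(t)$. Insert this into
$v(t)=\ee^{F(t-t_0)}v(t_0)+\int_{t_0}^t\ee^{F(t-s)}(\dot v-Fv)(s)\,ds$ for 1), and into $v(t)-v(s)=\int_s^t\dot v$ for 2).
\end{IEEEproof}

\section{PET distributed observer}

Follower $i$ keeps estimates $\hat A_i,\hat\nu_i$ of $A,\nu$. If $\bar t\le t$ is its latest broadcast time, then it and its neighbors hold
\[
\bar A_i(t)=\hat A_i(\bar t),\qquad \bar\nu_i(t)=\ee^{\hat A_i(\bar t)(t-\bar t)}\hat\nu_i(\bar t).
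\]
With $\bar A_0=A$ and $\bar\nu_0=\nu$, the observer of \cite{zsz} is
\begin{equation}\label{dobs}
\dot{\hat A}_i=\mu_1\sum_{j=0}^Na_{ij}(\bar A_j-\bar A_i),\qquad
\dot{\hat\nu}_i=\bar A_i\hat\nu_i+\mu_2\sum_{j=0}^Na_{ij}(\bar\nu_j-\bar\nu_i).
\end{equation}
Follower $i$ broadcasts at time $0$ and at each multiple of its period $T^i$ at which
\begin{equation}\label{trig}
\|\hat A_i-\bar A_i\|>\iota_A\ee^{-\gamma_At}\quad\text{or}\quad\|\hat\nu_i-\bar\nu_i\|>\iota_\nu\ee^{-\gamma_\nu t}.
\end{equation}
All parameters are positive, and $T=\max_iT^i$.

\begin{thm}\label{thm:obs}
Let Assumption \ref{a1} and the spanning tree condition hold. There is $\sigma\in(0,1]$, depending only on the graph, with the following property. If $\gamma>0$ and
\begin{equation}\label{obscond}
\gamma_A,\gamma_\nu\ge\gamma,\qquad \mu_1,\mu_2\in[\gamma/\sigma,\ \sigma/T],
\end{equation}
then for some $c_0$, all $i$ and all $t\ge0$,
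\begin{equation}\label{obsbound}
\|\hat A_i-A\|+\|\bar A_i-A\|+\|\hat\nu_i-\nu\|+\|\bar\nu_i-\nu\|\le c_0\ee^{-\gamma t}.
\end{equation}
Moreover, given $\iota_A,\iota_\nu$ and a bounded set of initial estimates, there is $\gamma_0$ such that one $c_0$ serves for all $\gamma\ge\gamma_0$ and all parameters satisfying \eqref{obscond}.
\end{thm}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{rem}
For any $\mu_1,\mu_2,\gamma_A,\gamma_\nu>0$, condition \eqref{obscond} holds when $T$ and $\gamma$ are small. The rate $\min\{\gamma_A,\gamma_\nu\}$ is obtained when $\mu_1,\mu_2$ are large, as in \cite[Lemma 3]{zsz}. The case where every follower knows $A$ is included by taking $\hat A_i(0)=A$. The uniformity of $c_0$ will let us choose $\gamma$ after the controller gains.
\end{rem}

\section{PET output feedback controller}

The observer \eqref{dobs} does not depend on the followers' states. We therefore study one follower at a time and drop the index $i$ where possible.

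\subsection{System transformation}

Let $\bar u=u-\Phi\eta$ and $b=b_1\cdots b_n$. On $\mathbb W$ we have $0<b_{\min}\le b\le b_{\max}$.

\begin{prop}\label{prop:nf}
Under Assumptions \ref{a1}--\ref{a3}, the system \eqref{plant}, \eqref{im} has global coordinates $X=\col(\bar z,\tilde\eta,\xi)$, with $\xi_j=e^{(j-1)}$ for $1\le j\le n$, in which
\begin{equation}\label{nf}
\dot{\bar z}=\bar f_0(\bar z,e,\nu,w),\qquad
\dot{\tilde\eta}=M\tilde\eta+h(\bar z,\xi,\nu,w),\qquad
e^{(n)}=\phi(X,\nu,w)+b\bar u.
\end{equation}
The change of coordinates and its inverse are smooth in the state and in $(\nu,w)$. On bounded sets of states, $\|h\|\le C(\|\bar z\|+\|\xi\|)$ and $|\phi|\le C\|X\|$, uniformly on $\mathbb V\times\mathbb W$.
\end{prop}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

As in \cite{zsz}, let $\zeta_1=\xi_1$ and $\zeta_{j+1}=\xi_{j+1}+Q_j\zeta_j$. We choose
\begin{equation}\label{Q}
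Q_j=\frac{2kj}{n-j},\qquad j=1,\dots,n-1,
\end{equation}
with a single gain $k\ge1$. The coefficient of $\xi_{n-l}$ in $\zeta_n$ is then $Q_{n-1}\cdots Q_{n-l}=\binom{n-1}{l}(2k)^l$, so
\begin{equation}\label{zeta}
\zeta:=\zeta_n=\Big(\frac d{dt}+2k\Big)^{n-1}e.
\end{equation}

Fix $r>0$. We call an initial state \emph{admissible} if, for every follower,
\begin{equation}\label{ic}
\|\bar z(0)\|\le r,\qquad |\xi_j(0)|\le rk^{j-1}\quad(1\le j\le n),
\end{equation}
and the internal models and observers start in a prescribed bounded set, which may depend on $k$. All constants below are uniform over admissible states, leader trajectories in $\mathbb V$, and $w\in\mathbb W$.

\begin{rem}\label{rem:ic}
Every compact set of initial states is admissible for some $r$ independent of $k$. So is the box in \cite[Theorem 3]{zsz}, which bounds $\bar z$, the $\zeta_j$ and the internal model errors. Indeed, $\xi_{j+1}=\zeta_{j+1}-Q_j\zeta_j$ with $Q_j\le2nk$, and for each $k$ the box confines $\eta(0)$ to a bounded set.
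\end{rem}

\subsection{State bound inside a funnel}

For $\lambda\in(0,1/3]$ and $\delta\in[0,1]$, define
\[
\chi(t)=\ee^{-\lambda t}+\delta,\qquad \psi(t)=\ee^{-kt}+\frac{\chi(t)}k,\qquad Z=2^nr(2k)^{n-1}.
\]
The main theorem uses $\delta=0$, and only Section IV-D needs $\delta>0$. Directly from the definition,
\begin{equation}\label{psi}
\psi(0)\ge1,\qquad \psi\le3,\qquad |\dot\psi|\le k\psi,\qquad \chi/k\le\psi\le2\chi.
\end{equation}
The first term of $\psi$ makes room for the initial state but dies quickly. The second term is small, and decays slowly enough to dominate $\bar z$ and $\tilde\eta$ up to a constant factor.

\begin{lem}\label{lem:funnel}
Let Assumptions \ref{a1}--\ref{a4} hold and fix $r$. There are $\lambda\in(0,1/3]$ and $k^*\ge1$, and for each $k\ge k^*$ a constant $L$, with the following property. Every solution of \eqref{nf} with admissible initial state satisfies $|\zeta(0)|\le Z/2$, and
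\[
|\zeta|\le Z\psi\ \text{ on }[0,t_1]\quad\Longrightarrow\quad\|X\|\le L\psi\ \text{ on }[0,t_1].
\]
The constants do not depend on $\delta$, on $t_1$, or on the piecewise continuous input $\bar u$.
\end{lem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\subsection{Output feedback controller}

The sensor forms $\hat e=y-q_0(\hat\nu)$, and $\bar e$ denotes the last transmitted value of $\hat e$. Transmissions occur at time $0$ and at each multiple of the period $\mathcal T^i$ at which
\begin{equation}\label{trige}
|\hat e-\bar e|>\iota_e|\hat e|.
\end{equation}
Fix a constant $\hat b$ and a Hurwitz polynomial $s^n+d_1s^{n-1}+\dots+d_n$. The high gain observer is
\begin{equation}\label{hgo}
\dot{\hat\xi}_j=\hat\xi_{j+1}+\Gamma^jd_j(\bar e-\hat\xi_1)\quad(j<n),\qquad
\dot{\hat\xi}_n=\hat b\bar u+\Gamma^nd_n(\bar e-\hat\xi_1).
\end{equation}
Let $\hat\zeta$ be formed from $\hat\xi$ as $\zeta$ is formed from $\xi$. The control is $u=\omega$, where
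\begin{equation}\label{ctrl}
\omega=-\sat(K\hat\zeta)+\Phi\eta.
\end{equation}
All events lie on finitely many periodic grids. Solutions are therefore built interval by interval, and they continue as long as they stay bounded.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a4} and the spanning tree condition hold. Fix $\iota_A,\iota_\nu$ and the admissible initial states. Choose the parameters in the following order:

1) any sufficiently large $k$, with $Q_j$ given by \eqref{Q};

2) any sufficiently large $K$ and $\mathcal R$;

3) any sufficiently large $\Gamma$;

4) any $\iota_e\in[0,\Gamma^{-n}]$ and $\mathcal T^i\in(0,\Gamma^{-n}]$, and any $\gamma_A,\gamma_\nu,\mu_1,\mu_2,T^i$ satisfying \eqref{obscond} with $\gamma=\Gamma$.

\noindent Then, under the controller \eqref{im}--\eqref{trig}, \eqref{trige}--\eqref{ctrl}, every solution with admissible initial state exists on $[0,\infty)$, all signals are uniformly bounded, and $|e_i(t)|\le C\ee^{-\lambda t}$ for some $C,\lambda>0$. Hence Problem \ref{prob} is solved.
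\end{thm}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\begin{rem}
By Remark \ref{rem:ic}, this contains \cite[Theorem 3]{zsz}. That statement names only $K$ and the sampling periods. Its proof also selects the $Q_j$, $\mathcal R$, $\Gamma$, $\iota_e$, and the gain and decay rate of the distributed observer, as we do. The $n-1$ further compensators of \cite{zsz} do not enter the control law. They are Hurwitz filters of $x_2,\dots,x_n$, so they are bounded as well.
\end{rem}

\begin{rem}
We read three formulas of \cite{zsz} in the way its proofs use them. The feedback in \eqref{ctrl} is negative. The internal model output is $\Phi\eta$, printed there as $\Psi\eta$. Either inequality in \eqref{trig} causes a broadcast.
\end{rem}

\subsection{Extension}

Suppose now that the actuator holds $u$ constant, and resets it to $\omega$ at time $0$ and at each multiple of $\mathcal T^i$ at which
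\begin{equation}\label{trigu}
|\omega-u|>\iota_\omega|\omega|,
\end{equation}
where $\iota_\omega\ge0$. Equations \eqref{im} and \eqref{hgo} use the applied input $u$.

\begin{thm}\label{thm:ext}
Take the hypotheses and parameters of Theorem \ref{thm:main} and the actuator rule \eqref{trigu}. If each $\iota_\omega+\mathcal T^i$ is sufficiently small, then every solution with admissible initial state exists on $[0,\infty)$, all signals are uniformly bounded, and
\[
|e_i(t)|\le C\big(\ee^{-\lambda t}+\iota_\omega+\mathcal T^i\big),
\]
where $C$ does not depend on $\iota_e,\iota_\omega,\mathcal T^i$.
\end{thm}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\begin{rem}
This is \cite[Theorem 4]{zsz}, with the residual error $C(\iota_\omega+\mathcal T^i)$ in place of an unspecified function of $(\iota_e,\iota_\omega,\mathcal T^i)$.
\end{rem}

\section{Examples}

Simulations of this controller are given in \cite{zsz}. The two examples below concern the hypotheses and are not used in the proofs.

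\textit{1) Radial unboundedness.} Let the $z$-subsystem be
\[
\dot z_1=z_1(1+z_1^2)^2(z_2^2-1),\qquad \dot z_2=-z_2(1+z_1^2).
\]
The positive definite function $V=z_1^2/(1+z_1^2)+z_2^2$ satisfies $\dot V=-2\|z\|^2$. However, $J=z_1^2z_2^2/(1+z_1^2)$ satisfies $J\le z_2^2$ and $\dot J=2J(1+z_1^2)(z_2^2-2)$. So the region $\{J>2,\ z_1>0\}$ is forward invariant, and $\dot z_1\ge z_1^5$ there. Solutions in this region escape in finite time under every controller.

\textit{2) Dependence on the initial set.} The subsystem $\dot z=-z+z^2e$ satisfies Assumption \ref{a4} with $V=z^2$. If $e(t)=e(0)\ee^{-\alpha t}$, solving the linear equation for $1/z$ shows finite escape whenever $z(0)e(0)>1+\alpha$. Thus no fixed decay rate of $e$ protects $z$ for all initial states. This is why we let $k$ and $\gamma$ grow with the initial set.

\section{Conclusions}

We have reproved the PET regulation theorems of \cite{zsz} from a weighted variation of constants estimate and the invariance of one scalar funnel. The proof fixes an order for choosing the parameters. The resulting conditions are sufficient, and we have not tried to make them sharp.

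\section{Appendix}

\subsection{Proof of Theorem \ref{thm:obs}}
\begin{IEEEproof}
Between sampling instants \eqref{dobs} is linear, so its solutions exist for all time.

\textit{Step 1). A common form for the two errors.}
Let $H=\mathcal H\otimes I$ and $\iota=\sqrt{n_\nu}\,\iota_A+\iota_\nu$. We consider pairs $v=\col(v_1,\dots,v_N)$, $p=\col(p_1,\dots,p_N)$ in which $v$ is continuous, $p_i$ jumps only at multiples of $T^i$, and $\|p_i\|\le\iota\ee^{-\gamma t}$ at all these multiples. Between jumps we require
\begin{equation}\label{common}
\|\dot v+\mu H(v+p)\|+\|\dot p-\mu H(v+p)\|\le\beta\ee^{-\gamma t}(1+\|v\|+\|p\|).
\end{equation}

By \eqref{dobs} and \eqref{trig}, the pair $v_i=\mathrm{vec}(\hat A_i-A)$, $p_i=\mathrm{vec}(\bar A_i-\hat A_i)$ has this form with $\mu=\mu_1$ and $\beta=0$.

The second pair is $v_i=\ee^{-At}(\hat\nu_i-\nu)$, $p_i=\ee^{-At}(\bar\nu_i-\hat\nu_i)$. With $\Lambda_i=\ee^{-At}(\bar A_i-A)\ee^{At}$, it satisfies
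\[
\dot v_i=-\mu_2[H(v+p)]_i+\Lambda_i(v_i+\nu(0)),\qquad
\dot p_i=\mu_2[H(v+p)]_i+\Lambda_ip_i.
\]
Since $\ee^{At}$ is orthogonal, this pair has the required form with $\mu=\mu_2$ once $\|\bar A_i-A\|\le C\ee^{-\gamma t}$ is known.

\textit{Step 2). The estimate.}
Let $t_0\ge0$ satisfy
\begin{equation}\label{t0}
\beta\ee^{-\gamma t_0}\le\sigma\mu.
\end{equation}
Use the weight $\rho=\ee^{-\gamma t}$ on an arbitrary interval $[t_0,t_1]$, and put
\[
m=\|v\|_\rho+\|p\|_\rho<\infty,\qquad E=\ee^{\gamma t_0}(\|v(t_0)\|+\|p(t_0)\|)+\iota+\beta/\mu.
\]
The right side of \eqref{common} has weighted norm at most $\mu(E+\sigma m)$.

Choose $\sigma_0\in(0,1]$ with $\|\ee^{-Ht}\|\le c\,\ee^{-2\sigma_0t}$, and let $\sigma\le\sigma_0$. Lemma \ref{lem:w}-1), with $F=-\mu H$ and $\alpha=\sigma_0\mu\ge\gamma$, gives
\[
\|v\|_\rho\le C(E+\sigma m+\|p\|_\rho).
\]
Next apply Lemma \ref{lem:w}-2) to $p_i$ on $[s,t]$, where $s$ is the later of $t_0$ and the last sampling instant of follower $i$. Since $\gamma T\le\mu T\le\sigma\le1$,
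\[
\|p_i\|_\rho\le3E+3\mu T(\|H\|m+E+\sigma m)\le C(E+\sigma m).
\]
Hence $m\le C_1(E+\sigma m)$, where $C_1$ depends only on the graph. With $\sigma=\min\{\sigma_0,1/(2C_1)\}$ we obtain $m\le2C_1E$ for every $t_1$.

\textit{Step 3). Conclusion.}
For the first pair take $t_0=0$. This bounds the matrix errors in \eqref{obsbound}, with a constant that depends only on the graph, $\iota$ and the initial errors. So the second pair satisfies \eqref{common} with a $\beta$ independent of $\gamma$ and of the parameters in \eqref{obscond}. Condition \eqref{t0} holds for large $t_0$, which proves \eqref{obsbound}.

If $\gamma\ge\gamma_0:=\beta$, then \eqref{t0} holds with $t_0=0$, and $\beta/\mu_2\le1$. So $E$, and hence $c_0$, is uniform.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:nf}}
\begin{IEEEproof}
Call a smooth function \emph{vanishing} if it is zero for all $(\nu,w)$ when its state arguments are zero. Put $\bar x_j=x_j-\mathbf x_j$ for $1\le j\le n+1$. Subtracting the steady-state equations from \eqref{plant} gives $\dot{\bar z}=\bar f_0$ and
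\[
\dot{\bar x}_j=\bar f_j(\bar z,\bar x_1,\dots,\bar x_j,\nu,w)+b_j\bar x_{j+1},
\]
with $\bar f_0,\dots,\bar f_n$ vanishing. By induction on $j\le n+1$,
\[
e^{(j-1)}=b_1\cdots b_{j-1}\bar x_j+g_j(\bar z,\bar x_1,\dots,\bar x_{j-1},\nu,w),
\]
where $g_1=0$ and $g_{j+1}=b_1\cdots b_{j-1}\bar f_j+\dot g_j$. Each $g_{j+1}$ is vanishing, because $\partial g_j/\partial\nu$ and the time derivatives of the state arguments of $g_j$ are. These relations are triangular with positive diagonal. They therefore give $\bar x_1,\dots,\bar x_n$ as vanishing functions of $(\bar z,\xi,\nu,w)$.

Set $\tilde\eta=\eta-\theta-G\bar x_n/b_n$. By \eqref{theta} and \eqref{im},
\[
\dot{\tilde\eta}=M\tilde\eta+(MG\bar x_n-G\bar f_n)/b_n,\qquad
\bar x_{n+1}=\bar u+\Phi(\tilde\eta+G\bar x_n/b_n).
\]
Together with $e^{(n)}=b\bar x_{n+1}+g_{n+1}$, this is \eqref{nf} with $h$ and $\phi$ vanishing. Their bounds follow from the mean value theorem.
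\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:funnel}}
\begin{IEEEproof}
In Steps 1--3 the constants $C$ do not depend on $k$.

\textit{Step 1). Choice of $\lambda$.}
Let $V_0=\max_{\|\bar z\|\le r}V$. The set $\Omega=\{V\le V_0+1\}$ is compact. Since $V$ is $C^2$ with minimum $V(0)=0$, we have $\|\nabla V\|\le C\|\bar z\|$ and $V\le C\|\bar z\|^2$ on $\Omega$.

Also $\|\bar f_0(\bar z,0,\nu,w)\|\le C\|\bar z\|$ on $\Omega$, so Assumption \ref{a4} gives $\|\bar z\|\le C\|\nabla V\|$. The Hessian of $V$ at $0$ is thus nonsingular, hence positive definite. It follows that $\|\bar z\|^2\le CV$ on $\Omega$.

For $\bar z\in\Omega$ and $|e|\le3\cdot6^nr$, Young's inequality gives
\begin{equation}\label{Vdot}
\dot V\le-\kappa\|\bar z\|^2+C\|\bar z\||e|\le-3\lambda V+Ce^2
\end{equation}
for all small $\lambda>0$. Fix such a $\lambda\le1/3$ for which also $\|\ee^{Mt}\|\le C\ee^{-2\lambda t}$.

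\textit{Step 2). Analysis of $e$.}
For $1\le j\le n$ let $s_j=(1+\frac1{2k}\frac d{dt})^{j-1}e$. Then
\[
s_1=e,\qquad s_n=\zeta/(2k)^{n-1},\qquad \dot s_j=-2ks_j+2ks_{j+1}\quad(j<n).
\]
By \eqref{ic} and the binomial theorem, $|s_j(0)|\le(3/2)^{j-1}r\le2^{n-1}r$. In particular $|\zeta(0)|\le Z/2$.

Now assume $|\zeta|\le Z\psi$ on $[0,t_1]$, that is, $\|s_n\|_\psi\le2^nr$. Lemma \ref{lem:w}-1), with $F=-2k$, $\alpha=k$ and $c=1$, gives $\|s_j\|_\psi\le2^{n-1}r+2\|s_{j+1}\|_\psi$. Hence $\|s_j\|_\psi\le3^{n-j}2^nr$, and
\[
|e|\le6^nr\psi\le3\cdot6^nr.
\]

\textit{Step 3). Analysis of $\bar z$.}
As long as $\bar z$ stays in $\Omega$, integrating \eqref{Vdot} gives
\[
V(\bar z(t))\le V_0\ee^{-3\lambda t}+C\int_0^t\ee^{-3\lambda(t-s)}\Big(\ee^{-2ks}+\frac{\chi(s)^2}{k^2}\Big)ds
\le V_0\ee^{-3\lambda t}+\frac{C_2}k\chi(t)^2.
\]
Here we used $2k-3\lambda\ge k$, $\ee^{-3\lambda t}\le\chi(t)^2$ and $\chi(s)\le\ee^{\lambda(t-s)}\chi(t)$. Let $k\ge k^*:=4C_2+1$. Since $\chi\le2$, the right side is less than $V_0+1$. So $\bar z$ cannot leave $\Omega$, and $\|\bar z\|\le C\chi$ on $[0,t_1]$.

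\textit{Step 4). Analysis of $\xi$ and $\tilde\eta$.}
Constants may now depend on $k$. The vector $\xi$ is a linear function of $(s_1,\dots,s_n)$, so $\|\xi\|\le C\chi$, and therefore $\|h\|\le C\chi$. Lemma \ref{lem:w}-1), with $F=M$, $\rho=\chi$ and $\alpha=\lambda$, gives $\|\tilde\eta\|\le C\chi$. Since $\chi\le k\psi$, the lemma follows.
\end{IEEEproof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:ext}}
\begin{IEEEproof}
We treat one follower. For the network, take at each stage the largest of the $N$ lower bounds on a gain, and at the end the smallest of the rates $\lambda$.

Fix $\lambda$ and $k\ge k^*$ as in Lemma \ref{lem:funnel}. Consider a closed-loop solution on $[0,t^*)$ with admissible initial state and input
\[
u=\omega+\Delta,\qquad |\Delta|\le\delta\le1,
\]
where $\Delta$ is piecewise continuous. Theorem \ref{thm:main} is the case $\delta=0$. In Steps 1 and 2 we work on any interval $[0,t_1]\subset[0,t^*)$ on which $|\zeta|\le Z\psi$. On it, Lemma \ref{lem:funnel}, Proposition \ref{prop:nf} and $\delta\le k\psi$ give
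\begin{equation}\label{small}
\|X\|+|\phi|+|\Delta|\le C\psi.
\end{equation}
The constants in Steps 1--3 do not depend on $\delta$, $t_1$, $\Gamma$, or the parameters chosen after $\Gamma$.

\textit{Step 1). Choice of $K$ and $\mathcal R$.}
By \eqref{nf} and \eqref{zeta}, $\dot\zeta$ is $b\bar u+\phi$ plus a linear function of $\xi$. Also $\bar u=-\sat(K\hat\zeta)+\Delta$. So \eqref{psi} and \eqref{small} give a constant $U$, independent of $K$ and $\mathcal R$, such that
\begin{equation}\label{key}
|\dot\zeta+b\,\sat(K\hat\zeta)|+Z|\dot\psi|\le bU\psi.
\end{equation}
Fix any $K>2U/Z$ and $\mathcal R>3U$, and put $t_0=Z/(4b_{\max}\mathcal R)$.

\textit{Step 2). Choice of $\Gamma$.}
Let $\epsilon_j=\Gamma^{n-j}(\xi_j-\hat\xi_j)$ and $d=\col(d_1,\dots,d_n)$. From \eqref{nf} and \eqref{hgo},
\begin{equation}\label{eps}
\dot\epsilon=\Gamma D\epsilon-\Gamma^n(\bar e-e)d+\col\big(0,\dots,0,\phi+(b-\hat b)\bar u\big).
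\end{equation}
Here $D$ has first column $-d$, ones on the superdiagonal and zeros elsewhere. It is Hurwitz, so $\|\ee^{Dt}\|\le c\,\ee^{-2\sigma_1t}$ for some $\sigma_1\in(0,1]$. Let $\Gamma\ge\max\{k/\sigma_1,\gamma_0\}$, and put
\[
\rho=\psi+\Gamma^n\ee^{-\sigma_1\Gamma t},\qquad m=\|\epsilon\|_\rho<\infty.
\]
Then $\dot\rho\ge-\sigma_1\Gamma\rho$, so Lemma \ref{lem:w} applies with $\alpha=\sigma_1\Gamma$.

We bound the two forcing terms in \eqref{eps}. Since $\Gamma\ge1$, we have $|\hat\zeta-\zeta|\le C\|\epsilon\|$, and so $|\bar u|\le K|\hat\zeta|+|\Delta|\le C(\psi+\|\epsilon\|)$. Moreover $\dot e$ equals $\xi_2$ if $n\ge2$, and $\phi+b\bar u$ if $n=1$. Hence
\begin{equation}\label{force}
|\phi|+|\bar u|+|\dot e|\le C(1+m)\rho.
\end{equation}
Since $q_0$ is Lipschitz on bounded sets, the uniform part of Theorem \ref{thm:obs} gives $|\hat e-e|\le C\ee^{-\Gamma t}\le C\Gamma^{-n}\rho$. Let $\tau\le t$ be the last sampling instant of the sensor. By \eqref{trige}, $|\bar e(t)-\hat e(\tau)|\le\iota_e|\hat e(\tau)|$. Using $\iota_e,\mathcal T\le\Gamma^{-n}$ and Lemma \ref{lem:w}-2), we get
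\begin{equation}\label{meas}
\begin{aligned}
|\bar e(t)-e(t)|&\le\iota_e|e(\tau)|+2|\hat e(\tau)-e(\tau)|+|e(\tau)-e(t)|\\
&\le C\Gamma^{-n}(1+m)\rho(t).
\end{aligned}
\end{equation}

By \eqref{eps}--\eqref{meas}, $\|\dot\epsilon-\Gamma D\epsilon\|_\rho\le C(1+m)$. Also $\|\epsilon(0)\|\le C\Gamma^{n-1}$ and $\rho(0)\ge\Gamma^n$. Lemma \ref{lem:w}-1) therefore gives $m\le C_3(1+m)/\Gamma$. For $\Gamma\ge2C_3$ this means
\begin{equation}\label{epsbound}
m\le2C_3/\Gamma\le1.
\end{equation}
Since $\psi\ge\ee^{-kt}$, for $t\ge t_0$ we have $\rho/\psi\le1+\Gamma^n\ee^{-(\sigma_1\Gamma-k)t_0}$, which tends to $1$ as $\Gamma\to\infty$. Thus, for every sufficiently large $\Gamma$,
\begin{equation}\label{close}
|\hat\zeta-\zeta|\le C\rho/\Gamma\le Z\psi/2\qquad\text{whenever }t_0\le t\le t_1.
\end{equation}
Fix such a $\Gamma$.

\textit{Step 3). Invariance of the funnel.}
The function $|\zeta|-Z\psi$ is at most $-Z/2$ at time $0$. Suppose that it has a first zero $t_1<t^*$. By \eqref{key}, its rate of growth on $[0,t_1]$ is at most $b(\mathcal R+3U)\le2b_{\max}\mathcal R$. Hence $t_1\ge t_0$.

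Say $\zeta(t_1)=Z\psi(t_1)$, the other sign being symmetric. By \eqref{close}, $\hat\zeta(t_1)\ge Z\psi(t_1)/2$. So at $t_1$,
\[
\sat(K\hat\zeta)\ge\min\{KZ\psi/2,\mathcal R\}>U\psi.
\]
By continuity, $\sat(K\hat\zeta)>U\psi$ also just before $t_1$. There \eqref{key} gives
\[
\frac d{dt}(\zeta-Z\psi)\le b\big(U\psi-\sat(K\hat\zeta)\big)<0.
\]
A negative decreasing function cannot reach zero. Hence $|\zeta|<Z\psi$ on all of $[0,t^*)$.

\textit{Step 4). Convergence.}
Lemma \ref{lem:funnel} now gives
\begin{equation}\label{final}
|e(t)|\le\|X(t)\|\le2L(\ee^{-\lambda t}+\delta),\qquad 0\le t<t^*.
\end{equation}
By Proposition \ref{prop:nf}, the plant state and $\eta$ are bounded. By \eqref{meas}, \eqref{epsbound} and $\rho\le3+\Gamma^n$, so are $\bar e$ and $\hat\xi$. By \eqref{ctrl}, so is $u$. These bounds do not depend on $\delta$, $t^*$, $\iota_e$ or $\mathcal T$. Theorem \ref{thm:obs} bounds the distributed observer.

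Taking $\delta=0$, we see that the maximal solution is bounded, hence defined on $[0,\infty)$, and that $e$ decays exponentially. This proves Theorem \ref{thm:main}.

\textit{Step 5). The triggered actuator.}
By \eqref{im} and \eqref{hgo}, the bounds of Step 4 also bound $\dot\eta$ and $\dot{\hat\xi}$. So there is $B$, independent of $\delta$, $t^*$, $\iota_e$, $\iota_\omega$ and $\mathcal T$, such that $\omega$ is bounded by $B$ and is $B$-Lipschitz on $[0,t^*)$.

Assume $\delta:=2B(\iota_\omega+\mathcal T)\le1$. Under \eqref{trigu}, $\Delta=u-\omega$ starts at zero, is right-continuous, and jumps only to zero. Let $[0,t^*)$ be the largest interval on which the solution exists and $|\Delta|\le\delta$. Then $t^*>0$. For $t<t^*$, with $\tau\le t$ the last sampling instant,
\[
|\Delta(t)|\le\iota_\omega|\omega(\tau)|+|\omega(\tau)-\omega(t)|\le B(\iota_\omega+\mathcal T)=\delta/2.
\]
If $t^*$ were finite, the bounded solution would continue past $t^*$, with $|\Delta(t^*)|\le\delta/2$. Right-continuity would then contradict the maximality of $t^*$. So $t^*=\infty$, and Step 4 proves Theorem \ref{thm:ext}.
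\end{IEEEproof}

\end{document}
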